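# Symmetric Private Information Retrieval with Arbitrarily Correlated User-Side Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) of one of $K$ messages from $N$ replicated, non-colluding databases. The databases observe $X^n$ and the user observes $Y^n$, drawn i.i.d. from an arbitrary finite distribution. Wang and Ulukus showed that SPIR reaches the capacity of ordinary PIR when the user holds a hidden random subset of the databases' randomness. We show that any nontrivial noisy correlation does the same, at nearly the same price in entropy.

We assume honest-but-curious parties, interaction, free upload, free randomness shared among the databases, and vanishing error and leakage. Every downloaded bit is counted. Let $H_*$ be the conditional entropy, given $Y$, of the minimal sufficient statistic of $X$ for $Y$. For all $N\ge1$ and $K\ge2$, enough samples bring the download cost down to the PIR optimum $d_{\rm PIR}$ if $H_*>0$, and no number of samples helps if $H_*=0$. The required number of samples per message bit is $(d_{\rm PIR}-1)/H_*$, up to a relative error that, for a fixed source, is exponentially small in $1+N+\dots+N^{K-1}$. For $N=1$, this gives the leading term of the 1-out-of-$K$ oblivious transfer capacity of every finite source as $K$ grows. For $N\ge2$ and sufficiently noisy sources, we find the optimal download exactly at low sample rates. Finally, in one round with perfect user privacy, a source helps if and only if its distinct posteriors are linearly dependent.

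## I. Introduction

In private information retrieval (PIR), a user obtains one of $K$ messages from $N$ replicated databases while hiding its choice from each of them [1]. In symmetric PIR (SPIR), the other messages must also stay hidden from the user [2]. The optimal downloads per message bit are $d_{\rm PIR}=1+\frac1N+\dots+\frac1{N^{K-1}}$ for PIR [3] and $\frac N{N-1}$ for SPIR [4]. Database privacy therefore costs download, and with a single database it cannot be had at all.

Wang and Ulukus [5] removed both obstacles by giving the user a random subset of the databases' common randomness. Their assumption is a strong one. The user knows some symbols exactly, knows nothing about the rest, and the databases cannot tell which are which. Correlation that arises physically, for instance from noisy readings of a common signal, seldom has this form. This leaves three questions. Which correlations make database privacy free of download? How much of a given correlation is needed? Which correlations work in one round, as in [5]?

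For $N=1$, the second question asks for the capacity of 1-out-of-$K$ string oblivious transfer (OT). The sources with positive OT capacity are known [6], [7]. Upper bounds come from entropy monotones [8], [9] and from the tension region [10], [11]. Exact values for general $K$ are known for erasure-type channels [12], [13]. For the binary symmetric channel, the constructions in [6], [14] emulate erasures and do not meet the upper bounds. We know of no earlier result that gives even the leading term in $K$ for the binary symmetric source. A recent preprint [15] obtains a new lower bound for two strings by reverse reconciliation. Our scheme also lets the receiver supply the reconciliation information, and we claim no priority for the case $(N,K)=(1,2)$ of our inner bound. Noisy side information about the messages themselves is a different problem [16].

In this paper, we let the user-side randomness be an arbitrary finite source. We show that the random subset of [5] can be manufactured from any nontrivial source with negligible download. The user plants its own observation among $M-1$ decoys, where $M=1+N+\dots+N^{K-1}$. The databases end up with $M$ conditionally independent observations of $X^n$ and cannot tell which one is the user's. Together these observations capture all but an exponentially small part of the useful entropy of the source. Presenting real and dummy objects side by side goes back to [17], and dummy messages are used for OT capacity in [14]. The step that makes it work here is an oblivious sampling of a few hash bits near the decoding threshold.

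We also prove a converse for interactive multi-database schemes, which meets this construction up to that exponentially small term. Two further results settle a range of the tradeoff exactly for very noisy sources, and identify the sources that help in one round with perfect user privacy.

## II. Problem Formulation

Each of $N\ge1$ databases stores independent messages $W_1,\dots,W_K$, uniform on $\{0,1\}^L$, with $K\ge2$. The pair $(X^n,Y^n)$ is i.i.d. with law $P_{XY}$ on finite alphabets, and every letter has positive marginal probability. All databases observe $X^n$ and share further randomness $\mathcal R_S$, whose amount we do not limit. The user observes $Y^n$ and has private randomness $\mathcal F$. The messages, the source, $\mathcal R_S$ and $\mathcal F$ are mutually independent.

A scheme has finitely many rounds. In round $t$, the user sends database $i$ a query $Q_{i,t}$, computed from the desired index, $Y^n$, $\mathcal F$ and the earlier answers. The answer $A_{i,t}$ has a prescribed length and is a function of $(Q_{i,\le t},W_{1:K},X^n,\mathcal R_S)$. Let $T_i$ be the transcript of database $i$, let $A$ collect all answers, and let $D$ be their total length. A superscript $[k]$ indicates that $W_k$ is desired.

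All parties follow the scheme. For all $k,k',i$ we require

$$\text{[reliability]}\qquad \Pr\big[\hat W^{[k]}\ne W_k\big]\le\epsilon, \tag{1}$$

$$\text{[user privacy]}\qquad (T_i^{[k]},W_{1:K},X^n,\mathcal R_S)\approx_\epsilon (T_i^{[k']},W_{1:K},X^n,\mathcal R_S), \tag{2}$$

$$\text{[database privacy]}\qquad I(W_{\bar k};A^{[k]},Y^n,\mathcal F\mid W_k)\le\epsilon. \tag{3}$$

Here $\hat W^{[k]}$ is the user's estimate, $W_{\bar k}$ denotes the other messages, and $\approx_\epsilon$ means variational distance at most $\epsilon$. Logarithms are binary, and $h$ is the binary entropy function.

A pair $(d,\kappa)$ is achievable if some sequence of schemes has $L\to\infty$, $\epsilon\to0$, $\limsup D/L\le d$ and $\limsup n/L\le\kappa$. The set $\mathcal C$ of achievable pairs is closed. Any set-up communication from the databases is included in $D$.

Let $X^*=P_{Y|X}(\cdot|X)$ be the minimal sufficient statistic of $X$ for $Y$, and put
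$$H_*=H(X^*|Y),\qquad M=1+N+\dots+N^{K-1}.$$
Thus $H_*>0$ exactly when two different rows of $P_{Y|X}$ share an output. Let $\beta<1$ be the largest value of $\sum_y\sqrt{P(y|x)P(y|x')}$ over pairs of different rows, with $\beta=0$ if there is no such pair. Put
$$\eta_M=\log\big(1+(|\mathcal X|-1)\beta^M\big).$$

## III. Main Results

For $\Gamma\ge0$, let $\mathcal C(\Gamma)$ be the set of pairs with $\kappa\ge0$ and
$$d\ge d_{\rm PIR},\qquad \frac{N-1}{N}\,d+\kappa\,\Gamma\ge1. \tag{4}$$
Let $Y_1,\dots,Y_M$ be conditionally independent outputs of $P_{Y|X}$ with the same input $X$. Define
$$\Gamma_{\rm in}=\frac{I(X;Y_2,\dots,Y_M|Y_1)}{M-1},\qquad
\Gamma_{\rm out}=\inf_{U-X-Y}\Big[I(X;Y|U)+\frac{I(X;U|Y)}{M-1}\Big],$$
where $U$ has a finite alphabet.

**Theorem 1.** *In the model of Section II, for every finite source, $N\ge1$ and $K\ge2$,*
$$\mathcal C(\Gamma_{\rm in})\subseteq\mathcal C\subseteq\mathcal C(\Gamma_{\rm out}), \tag{5}$$
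*and*
$$\frac{H_*-\eta_M}{M-1}\le\Gamma_{\rm in},\qquad\Gamma_{\rm out}\le\frac{H_*}{M-1}. \tag{6}$$
*Moreover, $\Gamma_{\rm in}>0$ whenever $H_*>0$.*

**Corollary 1.** *If $H_*=0$, every achievable pair has $d\ge\frac N{N-1}$, and no pair is achievable for $N=1$. If $H_*>0$, then $d=d_{\rm PIR}$ is achievable, and the least sample rate $\kappa^*$ that achieves it satisfies*
$$H_*-\eta_M\le\frac{d_{\rm PIR}-1}{\kappa^*}\le H_*. \tag{7}$$

This follows from Theorem 1 and the identities $\frac{N-1}Nd_{\rm PIR}=1-N^{-K}$ and $d_{\rm PIR}-1=(M-1)N^{-K}$.

**Remark 1.** In [5], the part of the common randomness that the user does not know must have rate at least $d_{\rm PIR}-1$. By (7), essentially the same amount of $H_*$ suffices for every source. For $N\ge2$, the error $\eta_M$ is doubly exponentially small in $K$. We do not track the size of $\mathcal R_S$, but our scheme for $d=d_{\rm PIR}$ uses only $o(L)$ bits of it.

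**Corollary 2.** *The 1-out-of-$K$ string OT capacity $C_K$ of a finite source, against honest-but-curious parties, satisfies*
$$H_*-\eta_K\le(K-1)\,C_K\le H_*.$$
*In particular, $K C_K\to H_*$ as $K\to\infty$.*

The lower bound is the case $N=1$ of Theorem 1, whose scheme only masks the messages and so works for every fixed value of them. The upper bound is known, with no restriction on communication [9, Cor. 3 and Sec. II-E].

**Remark 2.** When $H_*>0$, database privacy costs no download under any collusion pattern. Lemma 11 below, used with $K$ keys and with the desired index as $J$, hides $J$ from all databases jointly. Any PIR scheme for replicated storage can then be run on the masked messages $W_k+S_k$.

With two or more databases, the outer bound is attained on a range of sample rates for all sufficiently noisy sources.

**Theorem 2.** *Let $N\ge2$ and $\sum_y\min_xP(y|x)\ge1-\frac1M$. If $\kappa H(X)\le M/N^K$, the least achievable download cost is*
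$$d=\frac N{N-1}\big(1-\kappa\,I(X;Y)\big).$$

The schemes of [5] use one round and have perfect user privacy, meaning that (2) holds with $\epsilon=0$. Within that class, the useful sources are different.

**Theorem 3.** *Consider only one-round schemes with perfect user privacy.*

1. *If the distinct vectors among $\{P_{X|Y=y}\}_y$ are linearly independent, then $d\ge\frac N{N-1}$ for every $\kappa$, and no pair is achievable for $N=1$.*
2. *If they are linearly dependent, then some pair is achievable for $N=1$, and some pair with $d<\frac N{N-1}$ is achievable for each $N\ge2$.*

**Remark 3.** Let $X$ be a uniform bit that the user sees with probability $\alpha\in(0,1)$ and that is erased otherwise. This is the memoryless form of the model in [5], and its three posteriors are dependent. Taking $U$ constant and $U=X$ gives $\Gamma_{\rm out}\le\Gamma:=\min\{\alpha,\frac{1-\alpha}{M-1}\}$. Giving one label to bits the user has seen and $M-1$ labels to erased bits produces the keys of Lemma 6 at rate $\Gamma$, with no download. Hence $\mathcal C=\mathcal C(\Gamma)$. In contrast, a binary symmetric source is useless in one round with perfect user privacy.

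**Remark 4.** For a general source and fixed $(N,K)$, the two regions in (5) need not coincide, and we do not determine $\mathcal C$ exactly. We do not treat parties that deviate from the scheme, or one-round schemes with imperfect user privacy.

## IV. Motivating Example

**Example 1.** Let $N=K=2$, so that $M=3$. Let $X$ be a uniform bit, and let $Y$ be $X$ flipped with probability $p$.

The user picks a secret index $J\in\{1,2,3\}$ and uploads three strings, each slightly shorter than $nh(p)$ bits. String $J$ is a hash of $Y^n$, and the other two are coin flips. At this length a true hash looks uniform to the databases. It is also slightly too short to be decoded.

Each string is next extended by $o(n)$ bits. For string $J$, the new bits are further hash bits of $Y^n$. For the other two, they are drawn from the law that true hash bits would have given the databases' view. The databases can compute this law, and a small oblivious transfer hides from them which kind of bit they receive.

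The databases now decode three noisy copies of $X^n$ and hash them to keys $S_1,S_2,S_3$. The user knows only $S_J$. Let $J',J''$ be the other two indices in random order, and let $a_j$ and $b_j$ be the randomly permuted symbols of the desired and undesired messages. The retrieval is that of [5]:

| key position | DB1 | DB2 |
|---|---|---|
| $J$ | $a_1+S_J$ | $a_2+S_J$ |
| $J'$ | $b_1+S_{J'}$ | $a_3+b_1+S_{J'}$ |
| $J''$ | $a_4+b_2+S_{J''}$ | $b_2+S_{J''}$ |

The download cost is $3/2=d_{\rm PIR}$. For $p=0.11$, Theorem 1 gives $1.00\le\kappa^*\le1.48$. With five messages instead of two, it gives $\kappa^*\approx1.875$, and the bounds differ by less than two parts in a million. For two messages, $\frac13\le p\le\frac23$ and $\kappa\le\frac34$, Theorem 2 gives the exact cost $d=2-2\kappa(1-h(p))$.

## V. Converse Proof

The outer bound in (5) is Lemma 3, and part 1 of Theorem 3 is Lemma 4. The argument combines the multiround PIR recursion [3], [18], the treatment of leakage in [19], and the auxiliary variable of [10], [11]. We use the following continuity bound [9, Lemma 1]. If two laws are within variational distance $\epsilon\le\frac12$, their values of $H(Z|Z')$ differ by at most $\epsilon\log|\mathcal Z|+h(\epsilon)$.

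Fix a channel $P_{U|X}$ and generate $U^n$ from $X^n$, independently of the scheme. Put
$$V=(Y^n,\mathcal F,U^n),\qquad \iota=nI(X;Y|U),\qquad \lambda=nI(X;U|Y).$$
For $\mathcal A\subseteq[K]$, define
$$\phi^k(\mathcal A)=H(A^{[k]}|W_{\mathcal A},V),\qquad
\psi_i^k(\mathcal A)=\sum_tH\big(A^{[k]}_{i,t}\,\big|\,Q^{[k]}_{i,\le t},A^{[k]}_{i,<t},W_{\mathcal A},U^n\big).$$

**Lemma 1.** *For all $k$, $k'$ and $\mathcal A$,*
$$\phi^{k'}(\mathcal A)\le N\big(\phi^k(\mathcal A)+\iota\big)+o(L).$$

*Proof.* The queries up to round $t$ are functions of $V$ and the earlier answers. The chain rule therefore gives $\phi^{k'}(\mathcal A)\le\sum_i\psi_i^{k'}(\mathcal A)$.

Apply (2) and the continuity bound to each nonempty answer. There are at most $D$ such answers, so
$$\sum_i\big|\psi_i^{k'}(\mathcal A)-\psi_i^k(\mathcal A)\big|\le D\big(\epsilon+h(\epsilon)\big)=o(L).$$

It remains to show that $\psi_i^k(\mathcal A)\le\phi^k(\mathcal A)+\iota$. Let $Z=(X^n,\mathcal R_S,W_{1:K})$. The answers are determined by $(Z,Y^n,\mathcal F)$, and $I(Z;Y^n,\mathcal F|W_{\mathcal A},U^n)=\iota$. Hence
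$$\phi^k(\mathcal A)+\iota=I(Z;A^{[k]},Y^n,\mathcal F|W_{\mathcal A},U^n)\ge I(Z;T_i^{[k]}|W_{\mathcal A},U^n)\ge\psi_i^k(\mathcal A).$$
In the last step we expand by rounds, drop the terms belonging to queries, and use that $A_{i,t}$ is a function of $(Z,Q_{i,\le t})$. ∎

**Lemma 2.** $\phi^k(\{k\})-\phi^k([K])\le\lambda+\epsilon.$

*Proof.* The left side equals $I(W_{\bar k};A^{[k]},V|W_k)$. By (3), this is at most
$$\epsilon+I(W_{\bar k};U^n|A^{[k]},Y^n,\mathcal F,W_k)\le\epsilon+H(U^n|Y^n)-H(U^n|X^n)=\epsilon+\lambda.\qquad∎$$

**Lemma 3** (Outer bound). $\mathcal C\subseteq\mathcal C(\Gamma_{\rm out})$.

*Proof.* Number the messages so that $\phi^K([K])\ge\phi^1([K])$, and write $\phi_j=\phi^j([j])$. We omit $o(L)$ terms. By (1) and Fano's inequality, $\phi^{j+1}([j])\ge L+\phi_{j+1}$ for $0\le j<K$. The case $j=0$ gives
$$D\ge L+\phi_1. \tag{8}$$
For $1\le j<K$, Lemma 1 gives $N(\phi_j+\iota)\ge L+\phi_{j+1}$. Let $c=1+N+\dots+N^{K-2}=(M-1)/N$. Iterating,
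$$N^{K-1}\phi_1\ge c\,(L-N\iota)+\phi_K. \tag{9}$$

First take $U=X$, so that $\iota=0$. Since $\phi_K\ge0$, (8) and (9) give $D\ge d_{\rm PIR}L$.

For general $U$, Lemma 2 and the numbering give $\phi_K\ge\phi^1([K])\ge\phi_1-\lambda$. Substitute this in (9) and use $N^{K-1}-1=(N-1)c$ to obtain
$$(N-1)\phi_1\ge L-N\iota-\frac{N\lambda}{M-1}.$$
Together with (8), this gives $\frac{N-1}ND+\iota+\frac\lambda{M-1}\ge L$. Divide by $L$ and take the infimum over $U$. ∎

**Lemma 4** (One round). *Part 1 of Theorem 3 holds.*

*Proof.* Letters $y$ with the same posterior can be merged, since the user can split them again with private randomness. So assume that all posteriors are linearly independent. Perfect user privacy says that, for each query $q$ to database $i$ and every $x^n$,
$$\sum_{y^n}P(x^n|y^n)P(y^n)\big[P^{[k]}(q|y^n)-P^{[k']}(q|y^n)\big]=0.$$
Tensor products of independent vectors are independent, so each bracket vanishes. Thus the law of $(Q_i,A_i,Y^n,W_{1:K})$ does not depend on the desired index.

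Put $e_i=H(A_i|Q_i,Y^n)$. By (3) with desired index 2, we have $H(A_i|Q_i,Y^n,W_1)\ge e_i-\epsilon$. The same inequality then holds with desired index 1, which we now fix. In one round, $\mathcal F$ is independent of $(X^n,\mathcal R_S,W_{1:K})$ given $(Q_i,Y^n)$. Therefore, for each $i$,
$$L-o(L)\le H(A|Y^n,\mathcal F)-H(A_i|Y^n,\mathcal F,W_1)\le H(A|Y^n,\mathcal F)-e_i+\epsilon.$$
Average over $i$ and use $\sum_ie_i\ge H(A|Y^n,\mathcal F)$. The result is $L\le\frac{N-1}ND+o(L)$. ∎

**Lemma 5** (Gap between the bounds). *The inequalities (6) hold, and $\Gamma_{\rm in}>0$ if $H_*>0$.*

*Proof.* Choosing $U=X^*$ gives the bound on $\Gamma_{\rm out}$. Next,
$$(M-1)\Gamma_{\rm in}=H_*-H(X^*|Y_1,\dots,Y_M).$$
Two applications of Jensen's inequality give
$$H(X^*|Y_1,\dots,Y_M)\le\log\sum_{y_1,\dots,y_M}\Big(\sum_{x^*}\sqrt{P(x^*,y_1,\dots,y_M)}\Big)^2.$$
On expanding the square, the diagonal terms sum to 1 and the others to at most $(|\mathcal X|-1)\beta^M$. Finally, if $I(X;Y_2|Y_1)=0$, then rows that share an output are equal, and so $H_*=0$. ∎

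## VI. Achievability Proof

Every scheme below first builds a key pool and then retrieves from it. A *pool* consists of keys $S_1,\dots,S_M\in\{0,1\}^\ell$ known to all databases and a uniform index $J$ chosen by the user. It is built without using the messages or the desired index, and it has three properties:

- **(P1)** The user can compute $S_J$.
- **(P2)** The view of each database is independent of $J$.
- **(P3)** The keys $(S_k)_{k\ne J}$ are uniform and independent of the user's view.

### A. Retrieval from a pool

The next lemma is the scheme of [5], which builds on [3]. We include a proof for completeness.

**Lemma 6.** *Given a pool, one round retrieves a message of $N^K\ell$ bits with download $NM\ell$, with zero error and perfect privacy on both sides.*

*Proof.* Split each message into $N^K$ symbols of $\ell$ bits. The user permutes the symbols of each message privately and uniformly. Let $\theta$ be the desired index.

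For each nonempty $\mathcal S\subseteq[K]\setminus\{\theta\}$, form $N(N-1)^{|\mathcal S|-1}$ *terms*, with $0^0=1$. Each term is a sum of one unused symbol from every message in $\mathcal S$. Assign these terms evenly to the $N$ databases as their *owners*. In all this makes $M-1$ terms, and it uses $N^{K-1}$ symbols of each undesired message. Add one zero term that has no owner.

Give key position $J$ to the zero term, and give the other positions to the other terms by a uniform bijection. At each position, every database is asked for the term plus the key. A database that does not own the term is also asked to add an unused symbol of $W_\theta$. This uses $N+(N-1)(M-1)=N^K$ desired symbols. The user recovers them all by subtracting $S_J$ or the owner's answer.

For every nonempty $\mathcal S\subseteq[K]$, each database sees $(N-1)^{|\mathcal S|-1}$ sums involving exactly the messages in $\mathcal S$, with no symbol repeated. The symbol indices are uniform. By (P2), so is the assignment of sums to key positions. Hence the query reveals nothing about $\theta$.

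The answers are determined by $W_\theta$, $S_J$, the user's choices, and the $M-1$ masked terms. By (P3), the masked terms are uniform and independent of all the messages. ∎

If (P1)–(P3) hold only up to variational distance $\delta$, with $\delta\ell\to0$, then (1)–(3) still hold with $\epsilon\to0$. For (3) this follows from the continuity bound. All our pools meet this condition.

**Lemma 7** (Private look-up). *Let $N\ge2$. Suppose that the databases know $z$, the user knows $y$ from a finite set, and $F(z,y)$ has $a$ bits. In one round with download $N\lceil a/(N-1)\rceil$, the user learns $F(z,y)$ and nothing else, while each database learns nothing.*

*Proof.* We use the scheme of [4]. Split each value $F(z,y')$ into $N-1$ parts. The user sends database 1 a uniform binary vector indexed by the pairs $(y',j)$. It sends database $j+1$ the same vector with entry $(y,j)$ flipped. Each database returns the sum of the selected parts plus a common fresh mask. Each query is uniform, and the answers consist of a uniform string and its sums with the parts of $F(z,y)$. ∎

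Lemma 7 also applies to randomized $F$, to any desired precision. Take as the seed the sum of a uniform string of the user and a uniform string from $\mathcal R_S$. Neither side then learns the seed.

For $N\ge2$ and $N^K\ell\le L$, use Lemma 6 on $N^K\ell$ bits of each message and Lemma 7 on the rest. Apart from the cost of building the pool, the download is
$$NM\ell+\frac N{N-1}(L-N^K\ell)+O(1)=\frac N{N-1}(L-\ell)+O(1). \tag{10}$$

### B. Three tools

The first tool is a form of the distributed leftover hash lemma [20], [21].

**Lemma 8.** *Suppose that, with probability at least $1-\eta$,*
$$P(V_{\mathcal S}|Z)\le2^{-a|\mathcal S|-\gamma}\quad\text{for all nonempty }\mathcal S\subseteq[m].$$
*Let $g_1,\dots,g_m$ be uniformly random functions with $a$-bit outputs, independent of each other and of $(Z,V_{1:m})$. Then $(g_k(V_k))_k$ is within distance $\eta+2^{(m-\gamma)/2}$ of a uniform string independent of $(Z,g_{1:m})$.*

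*Proof.* Fix $Z=z$. Let $p$ be the conditional law restricted to the good event, let $\pi$ be its mass, and let $p_g$ be its image under the functions. Group pairs $v,v'$ by the set $\mathcal S$ of coordinates on which they agree. This gives
$$\mathbb E\|p_g\|_2^2\le2^{-am}\pi^2+\sum_{\mathcal S\ne\emptyset}2^{-a(m-|\mathcal S|)}\sum_vp(v)P(v_{\mathcal S}|z)\le2^{-am}\big(\pi^2+2^{m-\gamma}\big).$$
By Cauchy–Schwarz, the expected $\ell_1$ distance from $p_g$ to $\pi$ times the uniform law is at most $2^{(m-\gamma)/2}$. The bad event adds at most $\eta$ in variational distance. ∎

In Lemmas 9–11, we assume $H_*>0$. The user sends every query to all databases, and only database 1 answers. All databases thus have the same view. Constants may depend on $P_{XY}$ and $M$. The second tool is the standard emulation of erasures [6], [22].

**Lemma 9** (Small transfer). *With $O(\tau\sigma)$ fresh samples and downloaded bits, the user can read entry $j$ of a table of $\tau$ bits held by the databases, failing with probability $O(2^{-c\sigma})$ for some $c>0$. The databases' view has the same law for every $j$. The user's view depends on the table only through entry $j$.*

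*Proof.* Choose $x_0,x_1$ whose rows differ and share an output. Group the samples in pairs. Database 1 marks the pairs equal to $(x_0,x_1)$ or $(x_1,x_0)$. The order of a marked pair is a uniform bit $b$.

Call a marked pair *blank* if the user's two observations are equal. For either value of $b$, this has probability $\sum_yP(y|x_0)P(y|x_1)\in(0,1)$. A blank observation is independent of $b$. A non-blank observation has different laws for $b=0$ and $b=1$.

The user declares failure unless there are at least $\tau\sigma$ marked pairs of each kind. With a large enough constant in the number of samples, failure has probability $2^{-\Omega(\tau\sigma)}$. Otherwise, the user sends $\tau$ disjoint random lists of $\sigma$ marked pairs. List $j$ is drawn from the non-blank pairs and the other lists from the blank pairs. The blank indicators are i.i.d. given the databases' view. By exchangeability, the lists are therefore uniform whatever $j$ is.

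For each pair in each list, database 1 returns $b$ plus the table entry of that list. The entries other than $j$ are perfectly masked. The user decodes entry $j$ from $\sigma$ independent noisy readings, with error probability $2^{-\Omega(\sigma)}$. ∎

Call a run *corrected* if the user is handed the true entry after every small transfer. A corrected run differs from a real run only when some transfer fails.

**Lemma 10** (Oblivious sampling). *Suppose that the databases hold $q\in[0,1]$. Using $O(\sigma^2)$ samples and downloaded bits, the user can do either of the following:*

- *deliver a bit of its choice to the databases;*
- *make the databases receive a fresh bit whose probability of being 1 is within $2^{-\sigma}$ of $q$.*

*In a corrected run, the databases learn only the received bit, and what the user receives is independent of the databases' earlier data.*

*Proof.* Write $q=0.q_1q_2\dots$ in binary. The databases take a fresh uniform bit $u$ from $\mathcal R_S$ and form the table
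$$(u,\ u+1,\ u+q_1,\dots,u+q_\sigma)\pmod 2.$$
To deliver the bit $v$, the user reads the entry $u+v$ by Lemma 9. To sample, it reads $u+q_j$ with probability $2^{-j}$ for $1\le j\le\sigma$, and it reads $u$ otherwise. In both cases it uploads the entry it has read, and the databases subtract $u$. The entry is uniform because of $u$, and its position is hidden by Lemma 9. ∎

### C. Building a pool with negligible download

**Lemma 11.** *Let $H_*>0$ and let $M\ge2$ be any integer. From $n+o(n)$ samples, with download $o(n)$, one can build a pool with $\ell=n\Gamma_{\rm in}-o(n)$. For each fixed $J$, the errors are $2^{-\Omega(n^{1/10})}$, and (P2) holds for the joint view of all databases.*

*Proof.* Write $H=H(Y|X)$, which is positive because $H_*>0$. Put
$$s=\lceil n^{2/3}\rceil,\qquad\sigma=\lceil n^{1/10}\rceil,\qquad r=\lfloor nH\rfloor-s,\qquad\ell=\lfloor n\Gamma_{\rm in}\rfloor-2s.$$
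We call an error *negligible* if it is $2^{-\Omega(n^{1/10})}$. The steps of the scheme are as follows.

1. *Hash selection.* For each $k\in[M]$, the user uploads independent random functions $f_k$ and $f'_k$ on $\mathcal Y^n$, with outputs of $r$ and $2s$ bits.
2. *One true hash among decoys.* The user uploads $B_J=f_J(Y^n)$ and independent uniform strings $B_k\in\{0,1\}^r$ for $k\ne J$.
3. *Oblivious extension.* For each $k$, the databases receive a string $B'_k$ of $2s$ bits, one bit at a time, by Lemma 10. To compute $q$, they consider a sequence $\tilde Y\sim P^n_{Y|X}(\cdot|X^n)$. They let $q$ be the probability that the next bit of $f'_k(\tilde Y)$ is 1, given $f_k(\tilde Y)=B_k$ and the earlier bits. They set $q=0$ if this condition has probability zero. For $k=J$, the user delivers the bits of $f'_J(Y^n)$. For $k\ne J$, the user chooses sampling.
4. *Decoding.* Let $\hat Y_k$ be the unique $y\in\mathcal Y^n$ such that $f_k(y)=B_k$, $f'_k(y)=B'_k$ and
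$$P(y|X^n)\ge2^{-nH-s/2}. \tag{11}$$
If there is no unique such $y$, let $\hat Y_k=\bot$.
5. *Key extraction.* The user uploads independent random functions $g_k$ with $\ell$-bit outputs. The keys are $S_k=g_k(\hat Y_k)$, and the user computes $g_J(Y^n)$.

Only Step 3 uses extra samples or any download. Both amount to $O(s\sigma^2)=O(n^{13/15})$. The probability that a transfer fails is negligible, so we analyze the corrected run.

*Comparison experiment.* Let $Y_1^n,\dots,Y_M^n$ be conditionally independent outputs of $P_{Y|X}^n$ given $X^n$, with $Y_J^n=Y^n$. Set $B_k=f_k(Y_k^n)$ and $B'_k=f'_k(Y_k^n)$ for every $k$. By Hoeffding's inequality, each of the information densities used below lies within $s/2$ of its mean, except with probability $2^{-\Omega(n^{1/3})}$.

Since $r\le nH-s$, Lemma 8 shows that $B_k$ is negligibly far from uniform given $(X^n,f_k)$. Given $B_k$, Step 3 reproduces the conditional law of $B'_k$ to within $2s\,2^{-\sigma}$. In both experiments, the slots $k\ne J$ are independent of each other and of $Y^n$, given $X^n$ and the hash functions. Hence the two laws of
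$$\big(X^n,\ Y^n,\ (f_k,f'_k,B_k,B'_k)_{k\in[M]}\big) \tag{12}$$
are negligibly far apart.

*Property (P1).* At most $2^{nH+s/2}$ sequences satisfy (11), and $r+2s\ge nH+s-1$. So in the comparison experiment, $\hat Y_k=Y_k^n$ for all $k$, except with negligible probability. By (12), $\hat Y_J=Y^n$ in the scheme as well, except with negligible probability.

*Property (P2).* In the comparison experiment, the law of $(X^n,(f_k,f'_k,B_k,B'_k)_k)$ does not depend on $J$. By Lemma 10, the rest of the databases' view is generated from these variables in a way that does not depend on $J$.

*Property (P3).* Let $Z$ be the user's view before Step 5, including its private randomness. By Lemma 10, $X^n-Y^n-Z$ is a Markov chain. Fix a nonempty $\mathcal S\subseteq[M]\setminus\{J\}$ and sequences $y_{\mathcal S}=(y_k)_{k\in\mathcal S}$. The event $\hat Y_{\mathcal S}=y_{\mathcal S}$ forces (11) for each $y_k$. Markov's inequality then gives
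$$\Pr[\hat Y_{\mathcal S}=y_{\mathcal S}|Z]\le2^{|\mathcal S|(nH+s/2)}\,\mathbb E\Big[\prod_{k\in\mathcal S}P(y_k|X^n)\,\Big|\,Y^n\Big]=2^{|\mathcal S|(nH+s/2)}\,P^n_{Y_{\mathcal S}|Y_J}(y_{\mathcal S}|Y^n). \tag{13}$$

By exchangeability, $H(Y_{j+1}|Y_1,\dots,Y_j)$ does not increase with $j$. Therefore
$$\frac{H(Y_{\mathcal S}|Y_J)}{|\mathcal S|}\ge\frac{H(Y_2,\dots,Y_M|Y_1)}{M-1}=H+\Gamma_{\rm in}.$$
By (12) and Hoeffding's inequality, except with negligible probability, no $\hat Y_k$ equals $\bot$, and for all $\mathcal S$
$$P^n_{Y_{\mathcal S}|Y_J}(\hat Y_{\mathcal S}|Y^n)\le2^{-n|\mathcal S|(H+\Gamma_{\rm in})+s/2}.$$
On this event, the right side of (13) at $y_{\mathcal S}=\hat Y_{\mathcal S}$ is at most
$$2^{-|\mathcal S|(n\Gamma_{\rm in}-s)}\le2^{-|\mathcal S|\ell-s}.$$
Lemma 8, with $a=\ell$ and $\gamma=s$, now gives (P3). ∎

*Proof of Theorem 1.* By Lemmas 3 and 5, only the inner bound remains. For $N\ge2$, build a pool by Lemma 11 and shorten its keys to $\lfloor L/N^K\rfloor$ bits if they are longer. If $H_*=0$, take $\ell=0$. By (10), we achieve
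$$d=\frac N{N-1}\big(1-\min\{\kappa\Gamma_{\rm in},N^{-K}\}\big),$$
which is the lower boundary of $\mathcal C(\Gamma_{\rm in})$. For $N=1$ and $H_*>0$, Lemmas 6 and 11 with $L=\ell$ achieve $d=K$ and $\kappa=1/\Gamma_{\rm in}$. For $N=1$ and $H_*=0$, the region $\mathcal C(\Gamma_{\rm in})$ is empty. ∎

### D. Pools from labelled samples

By (10), each bit of key length saves $\frac N{N-1}$ bits of download. By Lemma 7, each bit of private help costs the same amount. The last two proofs use this equality of prices.

**Lemma 12.** *Suppose that the databases hold $M$ independent blocks, each of $m$ i.i.d. copies of a variable $U$, and that each database's view is independent of $J$. Suppose that the user's information about the blocks consists of memoryless observations, with equivocation $H_0$ per symbol on block $J$ and $H_1$ on the other blocks. For small $\gamma>0$, one round yields a pool in which (P2) is exact and the errors in (P1) and (P3) are exponentially small. Up to rounding, its parameters are:*

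- *for $N\ge2$ and $H_1>0$, key length $m(H_1-\gamma)$ and download $\frac N{N-1}m(H_0+\gamma)$;*
- *for $N=1$ and $H_1>H_0$, key length $m(H_1-H_0-2\gamma)$ and download $Mm(H_0+\gamma)$.*

*Proof.* For each block, the user uploads two random hash functions. One gives a *helper* of $m(H_0+\gamma)$ bits, and the other gives the key. The helper of block $J$ lets the user recover that block by Slepian–Wolf decoding.

For $N\ge2$, the user obtains this helper by Lemma 7, and Lemma 8 applies to each of the other keys. For $N=1$, the user downloads all helpers, and Lemma 8 applies to the helper and key of each other block jointly. ∎

*Proof of Theorem 2.* The converse is Lemma 3 with $U$ constant. For achievability, we may assume $H(X)>0$.

By hypothesis, some distribution $\nu$ satisfies $P(y|x)\ge(1-\frac1M)\nu(y)$ for all $x,y$. We can therefore adjoin a bit $E$, independent of $X$, with $\Pr[E=1]=1/M$, such that $Y$ is independent of $X$ given $E=0$.

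The user privately draws a codebook of $2^{\lceil n(I(X;E|Y)+\gamma)\rceil}$ words from $P^n_{E|Y}(\cdot|Y^n)$. Consider the auxiliary law in which an index is uniform, $E^n$ is the indexed word, and $X^n$ is drawn from $P^n_{X|YE}$. The soft covering lemma [23, Sec. VII] states that the triple ($X^n$, $Y^n$, codebook) under this law is exponentially close in variational distance to the true triple.

By the randomized form of Lemma 7, the user obtains an index drawn from its conditional law, under the auxiliary law, given this triple. Up to an exponentially small error, $(X^n,Y^n,E^n)$ is now i.i.d. The user's information about $X^n$ is $(Y^n,E^n)$, and each database has learned nothing beyond $X^n$.

The user gives sample $t$ the label $J$ if $E_t=1$, and a uniform label from $[M]\setminus\{J\}$ otherwise. The labels are i.i.d. uniform and independent of $(X^n,J)$. Apply Lemma 12 to the first $m=\lfloor n(\frac1M-\gamma)\rfloor$ samples of each label, which exist except with exponentially small probability. Here $U=X$, $H_1=H(X)$ and $H_0=H(X|Y,E=1)$.

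As $\gamma\to0$, the key length is $\ell=nH(X)/M$. The assumption on $\kappa$ ensures $N^K\ell\le L$. Since $I(X;E|Y)=\frac1MI(X;Y|E=1)-I(X;Y)$, the number of bits obtained by look-up is
$$nI(X;E|Y)+\frac nMH(X|Y,E=1)=\ell-nI(X;Y).$$
Each of these costs $\frac N{N-1}$. Adding (10), the total download is $\frac N{N-1}(L-nI(X;Y))+o(L)$. ∎

*Proof of Theorem 3, part 2.* Keep one letter $y$ for each distinct posterior. The coefficients of a linear dependence sum to zero. Its normalized positive and negative parts are distributions $\nu_0\ne\nu_1$ such that
$$\sum_y\nu_0(y)P_{X|Y=y}=\sum_y\nu_1(y)P_{X|Y=y}=:\mu.$$
For a channel $P_{U|X}$, let $H_b$ be the value of $H(U|Y)$ under the law $\nu_b(y)P(x|y)P(u|x)$.

We claim that some binary $U$ has $H_0\ne H_1$. Choose $a:\mathcal X\to(0,1)$ so that the numbers $t_y=\mathbb E[a(X)|Y=y]$ are distinct for the kept letters. Let $P(U=1|x)=\delta a(x)$. Then
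$$H_0-H_1=\sum_y\big(\nu_0(y)-\nu_1(y)\big)h(\delta t_y).$$
The terms in $\delta\log\delta$ cancel, because both distributions have the mixture $\mu$. What remains is a power series in $\delta$. For each $j\ge2$, its coefficient of $\delta^j$ is a nonzero multiple of $\sum_y(\nu_0(y)-\nu_1(y))t_y^j$. The $t_y$ are distinct and positive, so by the Vandermonde determinant these coefficients cannot all vanish. This proves the claim. Exchanging $\nu_0$ and $\nu_1$ if necessary, assume $H_0<H_1$.

Fix a small $\xi>0$. The user labels the samples independently. A sample with observation $y$ receives the label $J$ with probability $\xi\nu_0(y)/P(y)$. It receives each other label in $[M]$ with probability $\xi\nu_1(y)/P(y)$, and otherwise it stays unlabelled. For every $J$ and $k$,
$$\Pr[X=x,\ \text{label }k]=\xi\mu(x).$$
Hence the labels and $X^n$ are jointly independent of $J$.

The databases generate $U$ from $X$ using $\mathcal R_S$. We apply Lemma 12 to the first $m=\lfloor n\xi/2\rfloor$ samples of each label. If some label is too rare, the databases answer with zeros. This event is independent of $J$ and has exponentially small probability.

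No query in Lemmas 6 and 12 depends on an answer. The labels and all queries can therefore be sent in a single round, and user privacy is perfect. For $N=1$, this gives an achievable pair. For $N\ge2$, take $L=N^K\ell$. By (10) and Lemma 12, the download cost is
$$d=\frac N{N-1}\left[1-N^{-K}\Big(1-\frac{H_0+\gamma}{H_1-\gamma}\Big)\right],$$
which is less than $\frac N{N-1}$ for small $\gamma$. ∎

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, 45(6), 1998.

[2] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, 60(3), 2000.

[3] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 63(7), 2017.

[4] H. Sun and S. A. Jafar, "The capacity of symmetric private information retrieval," *IEEE Trans. Inf. Theory*, 65(1), 2019.

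[5] Z. Wang and S. Ulukus, "Symmetric private information retrieval with user-side common randomness," arXiv:2105.05807, 2021.

[6] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," in *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 2013.

[7] A. C. A. Nascimento and A. Winter, "On the oblivious-transfer capacity of noisy resources," *IEEE Trans. Inf. Theory*, 54(6), 2008.

[8] S. Wolf and J. Wullschleger, "New monotones and lower bounds in unconditional two-party computation," *IEEE Trans. Inf. Theory*, 54(6), 2008.

[9] S. Winkler and J. Wullschleger, "On the efficiency of classical and quantum secure function evaluation," *IEEE Trans. Inf. Theory*, 60(6), 2014; arXiv:1205.5136.

[10] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 60(6), 2014.

[11] K. S. Rao and V. M. Prabhakaran, "A new upperbound for the oblivious transfer capacity of discrete memoryless channels," *IEEE ITW*, 2014.

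[12] M. Mishra, B. K. Dey, V. M. Prabhakaran, and S. Diggavi, "Wiretapped oblivious transfer," arXiv:1604.05668, 2016.

[13] A. Shekofteh and R. A. Chou, "K-out-of-N oblivious transfer over erasure channels: Capacity and reductions," arXiv:2611.21359, 2026.

[14] S. Suda and S. Watanabe, "An improved lower bound on oblivious transfer capacity using polarization and interaction," arXiv:2501.11883, 2025.

[15] "A new lower bound on oblivious transfer capacity via reverse reconciliation," arXiv:2612.46743.

[16] H. ZivariFard and R. A. Chou, "Private information retrieval with private noisy side information," arXiv:2308.12374, 2023.

[17] S. Even, O. Goldreich, and A. Lempel, "A randomized protocol for signing contracts," *Commun. ACM*, 28(6), 1985.

[18] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," *IEEE Trans. Inf. Theory*, 64(8), 2018.

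[19] T. Guo, R. Zhou, and C. Tian, "On the information leakage in private information retrieval systems," *IEEE Trans. Inf. Forensics Security*, 15, 2020.

[20] J. Wullschleger, "Oblivious-transfer amplification," *EUROCRYPT*, 2007.

[21] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 60(11), 2014.

[22] C. Crépeau, K. Morozov, and S. Wolf, "Efficient unconditional oblivious transfer from almost any noisy channel," *SCN*, 2004.

[23] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 59(11), 2013.
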